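# Half the Hopf threshold: sharp limits on global stability for logit learning in feedback-evolving games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logit learning can sustain a shared resource in feedback-evolving games where imitation destroys it. Paarporn showed that the sustained fixed point is locally stable until the rationality $\beta$ reaches a Hopf bifurcation at $\beta_h$, and left global stability open. We determine how far this result can be made global. We work in the same parameter regime, at rationality levels where the sustained fixed point exists and the low-cooperation tragedy fixed points do not. There, global stability holds whenever $\beta\le\beta_h/2$. The constant $1/2$ is best possible: for any larger constant, we construct a game in which a stable limit cycle coexists with the fixed point. If the replenishment rate satisfies $\theta\ge1/3$ and a richer environment never raises the advantage of cooperating, global stability extends to $\beta_h$. The value $1/3$ is also best possible, and the payoff condition cannot be dropped.

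## I. Introduction

A common resource survives only if enough of its users restrain themselves, and their reasons for restraint change as the resource does. Feedback-evolving games model this loop by coupling a population game to an environmental state [1], [2]. The outcome depends on how the agents learn. Paarporn [3] studied a regime in which imitation leads to a tragedy of the commons. He found that logit learners with moderate rationality $\beta$ instead support an interior fixed point, which is locally stable until a Hopf bifurcation at $\beta_h$.

Local stability does not guarantee that a depleted resource returns to a steady level. Global stability and the stability of the bifurcating cycles are both posed as open questions in [3]. The bifurcation diagram there suggests that the interior fixed point attracts every interior trajectory as long as it is the only stable fixed point.

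For static games, logit dynamics are globally stable at high noise [4], their two-strategy fixed points are classified in [5], and three strategies allow limit cycles [6]. With environmental feedback, Gong et al. [7] excluded cycles of the replicator-mutator dynamics at high mutation rates by a Dulac function, and proved that its Hopf bifurcation is supercritical. Liu et al. [8] found unstable cycles around a stable fixed point under nonlinear imitation. These results do not cover logit learning with feedback. A further paper on bounded rationality in feedback-evolving games [9] was not available to us, so we cannot rule out overlap with it.

In this paper, we show that the suggested picture is false and find the exact worst-case factor by which it fails. Consider the rationality levels at which the interior fixed point exists and the low-cooperation tragedy fixed points do not. Our contributions for this range are as follows.

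| Games in the regime of [3] | Global stability for | Sharpness (fast environments) |
|---|---|---|
| All | $\beta\le\beta_h/2$ | Fails for every constant above $1/2$ |
| $\theta\ge1/3$ and payoff condition (P) below | $\beta\le\beta_h$ | Fails for every $\theta<1/3$, and without (P) |

We also compute the first Lyapunov coefficient. The Hopf bifurcation is supercritical for all games in the regime and all time scales exactly when $\theta\ge1/3$.

Section II recalls the model. Section III states the global result (Theorem III.1), which is proved in the Appendix. Section IV gives the direction of the bifurcation and the matching examples (Theorems IV.1 and IV.2).

## II. Background: logit learning in feedback-evolving games

Let $x\in[0,1]$ be the fraction of cooperators and $n\in[0,1]$ the resource level. The payoff advantage of cooperating is
$$g(x,n)=(1-n)[\delta_{RT0}x+\delta_{SP0}(1-x)]-n[\delta_{TR1}x+\delta_{PS1}(1-x)].$$
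We write $g=axn+bx+cn+d$. In particular, $c=-(\delta_{PS1}+\delta_{SP0})$. With $\sigma(s)=1/(1+e^{-s})$ and a time scale $\epsilon>0$, the logit system is
$$\dot x=\sigma(\beta g(x,n))-x,\qquad \dot n=\epsilon n(1-n)(\theta x-(1-x)).\tag{LD}$$
We keep the regime of [3] throughout.

**Assumption 1.** $\delta_{TR1},\delta_{PS1}>0$, $\ \delta_{RT0}>-\delta_{SP0}>0$, and $0<\theta<1$.

Let $\ell=\sigma^{-1}$ and $q_s=s(1-s)$, and define
$$p=\frac1{1+\theta},\qquad q=q_p,\qquad L=\ell(p)=\log\frac1\theta,\qquad \lambda=\frac{2p-1}{q}=\frac1\theta-\theta .$$
Thus $p>1/2$, and $\theta\ge1/3$ means $p\le3/4$. Put $G=\beta g$, $G_0=G(\cdot,0)$ and $G_1=G(\cdot,1)$. The payoff assumptions say that the affine functions $G_0,G_1$ satisfy $G_0(0)<0<G_0(1/2)$ and $G_1<0$ on $[0,1]$.

We use three facts from [3, Theorems 3.1 and 4.2].

1. An interior fixed point $z_{\rm int}=(p,n_{\rm int})$ exists exactly when $\beta>\beta_{\rm int}:=(1+\theta)L/(\delta_{RT0}+\theta\delta_{SP0})$. It is unique.
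2. There is a $\hat\beta$ such that for $\beta<\hat\beta$ the edge $n=0$ has a single fixed point, which lies to the right of $p$ exactly when $\beta>\beta_{\rm int}$. For $\beta\ge\hat\beta$, this edge also has a fixed point with $x<1/2$.
3. The Jacobian at $z_{\rm int}$ has positive determinant. Its trace is an increasing affine function of $\beta$, whose zero is the Hopf value $\beta_h$.

## III. Global stability under logit learning

### A. The range of global stability

We call $z_{\rm int}$ *globally stable* if it is asymptotically stable and attracts every trajectory with $0<n(0)<1$. A fixed point on $n=0$ with $x<p$ has a negative transverse eigenvalue, so it attracts some interior trajectory. Global stability therefore requires
$$\beta_{\rm int}<\beta<\hat\beta,\qquad\text{equivalently}\qquad G_0>\ell\ \text{ on }(0,p].\tag{R}$$

**Theorem III.1.** *Suppose (R) holds. Then $z_{\rm int}$ is globally stable for every $\epsilon>0$ in each of the following cases.*

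1. *$\beta\le\beta_h/2$.*
2. *$\beta\le\beta_h$, $\theta\ge1/3$, and*
$$\delta_{PS1}\ge|\delta_{SP0}|\quad\text{or}\quad\beta(\delta_{TR1}-\delta_{PS1})\le4\min\{1,\lambda\}.\tag{P}$$

The first alternative in (P) says that $\partial g/\partial n\le0$ everywhere. The second covers the game simulated in [3], where $\theta=0.8$, $\delta_{TR1}-\delta_{PS1}=1/4$ and $\beta_h\approx5.68$. In that game $G_0=\beta(2x-\frac12)$, and comparison with the tangent to $\ell$ at $x=0.1$ gives $\hat\beta>\beta_h$. Its interior fixed point is thus globally stable for all $\beta\in(\beta_{\rm int},\beta_h]$.

### B. Reduction to periodic orbits

Let $\kappa=\epsilon(1+\theta)$, so that $\frac{d}{dt}\ell(n)=\kappa(x-p)$.

**Proposition III.1.** *Under (R), there is a constant $C$ such that every trajectory with $0<n(0)<1$ eventually satisfies $|\ell(n)|\le C$. Consequently, if $z_{\rm int}$ is asymptotically stable and there is no periodic orbit, then $z_{\rm int}$ is globally stable.*

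*Proof.* By (R) and compactness, there is a $\delta\in(0,1-p)$ with $\dot x\ge\delta$ whenever $x\le p+\delta$ and $n\le\delta$. During a stay in $\{n\le\delta\}$, we have $x\ge p+\delta$ after time at most $1/\delta$. From then on, $\ell(n)$ increases at rate at least $\kappa\delta$. Each stay is therefore finite and lowers $\ell(n)$ by at most $\kappa/\delta$.

The symmetric argument applies near $n=1$, because $G_1<0$ and $p>1/2$. The last claim follows from the Poincaré–Bendixson theorem. ∎

We use the coordinates $(x,v)$ with $v=\ell(n)/\kappa$, and write
$$\rho=\sigma(G),\quad u=x-p,\quad w=\rho-x,\quad r=\rho-p=w+u,\quad m=\partial G/\partial x .$$
The vector field is $X=(w,u)$, and its divergence is $\Delta=mq_\rho-1$.

If $a\ne0$, all the lines $G(\cdot,n)$ pass through one *pivot* $(\xi,\gamma)$:
$$G=\gamma+m(x-\xi),\qquad \xi=-\frac ca,\qquad \gamma=\frac{\beta}{a}(\delta_{RT0}\delta_{PS1}-\delta_{SP0}\delta_{TR1}).$$
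Since $G_1<G_0$ on $[1/2,1]$, we have $\xi>1$ and $\gamma>0$ when $a>0$. When $a<0$, we have $\xi<1/2$ and $\gamma<0$.

Let $h=|\xi-p|$, and let $T(x)=L+(x-p)/q$ be the tangent to $\ell$ at $p$. Since $T(1/2)<0$, the value $T(\xi)$ has the sign of $a$. The trace at $z_{\rm int}$ is $q(\gamma-T(\xi))/(\xi-p)$, and $\gamma$ is proportional to $\beta$. Hence
$$\beta/\beta_h=\gamma/T(\xi).\tag{1}$$

The divergence can be written as
$$\Delta=\frac{w+N(\rho)}{x-\xi},\qquad N(\rho):=q_\rho(\ell(\rho)-\gamma)-(\rho-\xi).\tag{2}$$
Set $\Xi(r)=r-q_\rho(\ell(\rho)-L)-\lambda r^2/2$ and $\eta=\xi-2p+\frac12$. Using $q_\rho=q-(2p-1)r-r^2$, we obtain
$$N=\lambda(\xi-p)r+\frac{\eta r^2}{q}-\Xi(r)-q_\rho(\gamma-T(\xi)).\tag{3}$$
Direct differentiation gives
$$\Xi(0)=\Xi'(0)=\Xi''(0)=0,\qquad \Xi'''=q_\rho^{-2}.\tag{4}$$

## IV. Limit cycles before the bifurcation

### A. Direction of the Hopf bifurcation

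At $\beta=\beta_{\rm int}$, the slope of $G_0$ is less than $L/(p-\frac12)<1/q$, so $\beta_h>\beta_{\rm int}$. Let $D=\delta_{RT0}+\delta_{TR1}+\theta(\delta_{SP0}+\delta_{PS1})>0$.

**Theorem IV.1.** *Let $\nu=(1-\theta)a/D$ and $\omega^2=\epsilon\beta_hqD\,n_{\rm int}(1-n_{\rm int})$, evaluated at $\beta_h$. The first Lyapunov coefficient has the sign of*
$$(\nu-2)\omega^2-(\nu+2).$$
*If $\nu\le2$, which always holds when $\theta\ge1/3$, the bifurcation is supercritical for all $\epsilon$. If $\nu>2$, it is subcritical for all large $\epsilon$.*

*Proof.* At the bifurcation, $m=1/q$, $w_x=0$ and $w_v=-\omega^2$. We apply the planar formula [10, Eq. (3.4.11)] in the coordinates $(x,\omega v)$. Since the second equation is linear, the coefficient $\mathcal L_1$ satisfies
$$16\mathcal L_1=w_{xxx}+\frac{w_{xvv}}{\omega^2}+\frac{w_{xv}}{\omega^2}\Big(w_{xx}+\frac{w_{vv}}{\omega^2}\Big)=w_{xxx}-w_{xx}S-S_v,$$
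where $S:=w_{xv}/w_v=(1-2\rho)m+a/(ax+c)$. At $z_{\rm int}$,
$$w_{xx}=-\lambda,\quad w_{xxx}=\lambda^2-\frac2q,\quad S=-\lambda-\frac{\nu}{2p-1},\quad S_v=\frac{(2-\nu)\omega^2}{q}.$$
Hence $16q\mathcal L_1=(\nu-2)\omega^2-(\nu+2)$.

For $a\neq0$ we have $\nu=(2p-1)/(\xi-p)$ with $\xi\notin[1/2,1]$. Therefore $-2<\nu<\theta^{-1}-1$, which gives the remaining claims. ∎

### B. Examples: the fast environment regime

We say that (LD) has an *early limit cycle* if (R) holds, $\beta<\beta_h$, and there is an asymptotically stable periodic orbit. In this situation $z_{\rm int}$ is the only stable fixed point, but it is not globally stable.

**Theorem IV.2.** *In each of the following settings, there are payoffs satisfying Assumption 1 and a value of $\beta$ such that (LD) has an early limit cycle for all sufficiently large $\epsilon$.*

1. *Any $\alpha>1/2$ is given and $\theta$ is sufficiently small. The example satisfies (P) and $\beta<\alpha\beta_h$.*
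2. *Any $\theta<1/3$ is given. The example satisfies (P) and $\nu>2$.*
3. *$\theta$ is sufficiently close to $1$. The example has $(\delta_{SP0},\delta_{RT0},\delta_{PS1},\delta_{TR1})=(-2.05,\,2.35,\,0.5,\,8.5)$.*

By Theorem IV.1, the bifurcation in item 3 is supercritical. The Lyapunov coefficient alone therefore cannot decide global stability.

We use the classical Pontryagin–Melnikov method [10, Ch. 4]. On the line $x=p$, regard $r$ and $\Delta$ as functions of $Y=\ell(n)$. They do not depend on $\epsilon$. The function $r$ is strictly decreasing and vanishes at $Y^*=\ell(n_{\rm int})$. Define
$$V(Y)=-\int_{Y^*}^Yr\,dY',\qquad \mathcal M(E)=\int_{V<E}\Delta\sqrt{E-V}\,dY.$$
Adding a constant multiple of $r=-V'$ to $\Delta$ does not change $\mathcal M$.

**Lemma IV.1.** *If (R) holds and $\mathcal M(E)>0$ for some $E>0$, then (LD) has an asymptotically stable periodic orbit for all large $\epsilon$.*

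*Proof.* Put $P=\sqrt\kappa\,u$ and multiply time by $\sqrt\kappa$. Uniformly on compact sets,
$$Y'=P,\qquad P'=r(Y)+\kappa^{-1/2}\Delta(Y)P+O(\kappa^{-1}).$$
The limiting system has the closed orbits $P^2/2+V=E$. One revolution starting on this level changes the energy by $2\sqrt2\,\kappa^{-1/2}\mathcal M(E)+O(\kappa^{-1})$. For large $\kappa$, the return map $\Pi$ of the half-line $\{x=p,\ Y>Y^*\}$ thus satisfies $\Pi(Y_0)>Y_0$ at some $Y_0$.

This arc and the segment $[Y_0,\Pi(Y_0)]$ form a Jordan curve around $z_{\rm int}$ with forward-invariant exterior. By Proposition III.1 and Poincaré–Bendixson, each exterior trajectory has a periodic limit set, which surrounds $z_{\rm int}$. So $\Pi$ is defined, increasing and analytic on $[Y_0,\infty)$.

For $Y>C$ we have $\Pi(Y)<Y$, since otherwise all iterates would exceed $C$. The analytic function $\Pi(Y)-Y$ therefore changes sign from positive to negative at an isolated zero. This zero gives the required orbit. ∎

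*Proof of Theorem IV.2.* We specify games by their lines $G_0,G_1$ at $\beta=1$.

In items 1 and 2, we have $p>3/4$ and take $G_0(x)=m_0x-1$ with $G_0(p)>L$. Since $L>1$, this forces $m_0>2$. Hence $G_0(1/2)>0$ and $G_0>4x-2\ge\ell$ on $(0,1/2]$. Convexity of $\ell$ on $[1/2,p]$ then gives (R).

**Item 1.** Fix $\iota>0$ with $(1+\iota)/(2+\iota)<\alpha$. Let $L\to\infty$, and set
$$K=\sqrt L,\qquad G_0(p)=L+K,\qquad h=\frac{(1-p)L}{1+\iota},\qquad \xi=p+h>1.$$
Then $\gamma=G_0(\xi)=L+K+o(1)$. Let $G_1$ be the line through $(\xi,\gamma)$ and $(p,-L)$. It is increasing and $G_1(1)=-L+O(1)$, so Assumption 1 and (P) hold. By (1),
$$\frac{\beta}{\beta_h}=\frac{\gamma}{L+h/q}\longrightarrow\frac{1+\iota}{2+\iota}<\min\{\alpha,1\}.$$

On $x=p$ we have $G=L+K-(2L+K)n$ and
$$(1-p)\Delta+r=(1-\rho)\Big[(1+\iota)\rho\,\frac{\gamma-G}{L}-1\Big].\tag{5}$$
The bracket is at least $-1$. Let $E$ and $E'$ be the values of $V$ at $G=K$ and $G=2K$. We compute $(1-p)\mathcal M(E)$ by integrating (5) against $\sqrt{E-V}\,dY$ over three ranges.

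- For $K\le G\le2K$, the bracket is at least $\iota/2$ and $1-\rho\ge|r|$. The contribution is at least $\frac\iota3(E-E')^{3/2}$. Since $|dY/dG|\ge1/L$, integrating $|r|$ over $K\le G\le K+1$ gives $E\ge e^{-K}/(4L)$.
- For $2K\le G\le L+K/2$, we have $1/L\le n\le1/2$, so the range has $Y$-length at most $\log L$. Also $1-\rho\le e^{-2K}$. Hence $E'\le e^{-2K}\log L=o(E)$. The contribution is at least $-e^{-2K}(\log L)\sqrt E=-o(E^{3/2})$.
- For $G\ge L+K/2$, we have $1-\rho=o(r)$ uniformly. The contribution is again at least $-o(E^{3/2})$.

Thus $\mathcal M(E)>0$ for large $L$, and Lemma IV.1 applies.

**Item 2.** Choose $\xi\in(1,2p-\frac12)$, so that $\eta<0$ and $\nu>2$. Let $G_0$ and $G_1$ join the pivot $(\xi,T(\xi))$ to $(0,-1)$ and $(1,-1)$, respectively. Since $T(0)<-2$, we have $G_0(p)>T(p)=L$. Assumption 1, (R) and (P) hold, and $\beta_h=1$.

By (2)–(4), on $x=p$,
$$\Delta=-\Big(\lambda+\frac1h\Big)r+\frac{|\eta|}{qh}r^2+O(r^3).$$
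So $\mathcal M(E)>0$ for a small $E$. This inequality and (R) persist when $\beta$ is lowered slightly.

**Item 3.** Here $G_0=4.4x-2.05$ and $G_1=-8x-0.5$, with pivot $(1/8,-3/2)$. Consider first the limiting value $\theta=1$. Then $T(x)=4x-2$, so $\beta_h=1$ by (1).

On $(1/8,1/2]$ we have $G_0>T\ge\ell$. On $(0,1/8]$ we have $G_0>\ell$, because $\ell'>4.4$ there and $\ell(1/8)<-3/2$. So (R) holds.

On $x=1/2$, we have $G\to0.15$ as $Y\to-\infty$. The limits satisfy $r\le0.0375$ and $\Delta\ge1.1(1-0.075^2)-1$, so $\lim\Delta/r>2.5$. As $Y\to+\infty$, we have $G\to-4.5$ and $\lim\rho<0.012$, so $\lim\Delta/|r|>-1.096/0.488>-2.25$.

Use $V$ as the integration variable on each side of $Y^*$. As $E\to\infty$, the ratio $\mathcal M(E)/E^{3/2}$ tends to $\frac23$ times the sum of these two limits, which is positive. Fix $E$ with $\mathcal M(E)>0$. This inequality and (R) persist for $\theta$ near $1$ and $\beta$ slightly below $\beta_h(\theta)$. ∎

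## V. Conclusion and Future Work

In the regime of [3] and under the necessary condition (R), global stability is guaranteed up to half the Hopf threshold, and for no larger fraction. Under (P), it is guaranteed up to the threshold itself exactly when $\theta\ge1/3$.

Our examples use fast environments, and the best fraction at a fixed $\epsilon$ remains open. So do the number of limit cycles and the exact set of $\theta$ for which (P) is unnecessary.

## References

[1] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff, "An oscillating tragedy of the commons in replicator dynamics with game-environment feedback," *PNAS*, vol. 113, pp. E7518–E7525, 2016.

[2] A. R. Tilman, J. B. Plotkin, and E. Akçay, "Evolutionary games with environmental feedbacks," *Nature Communications*, vol. 11, 915, 2020.

[3] K. Paarporn, "The madness of people: rational learning in feedback-evolving games," *European Control Conference*, 2024, pp. 311–316; arXiv:2311.02745.

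[4] L. Cianfanelli and G. Como, "On the stability of the logit dynamics in population games," arXiv:2307.03507.

[5] R. Gavin, M. Cao, and K. Paarporn, "An analysis of logit learning with the r-Lambert function," arXiv:2409.05044.

[6] C. H. Hommes and M. I. Ochea, "Multiple equilibria and limit cycles in evolutionary games with logit dynamics," *Games and Economic Behavior*, vol. 74, pp. 434–441, 2012.

[7] L. Gong, W. Yao, J. Gao, and M. Cao, "Limit cycles analysis and control of evolutionary game dynamics with environmental feedback," *Automatica*, vol. 145, 110536, 2022.

[8] Y. Liu, L. Cao, and B. Wu, "General non-linear imitation leads to limit cycles in eco-evolutionary dynamics," arXiv:2210.10552.

[9] "Learning to avoid tragedies: boundedly rational agents in feedback-evolving games," as cited by H. Yoshioka and T. Tanaka, arXiv:2607.09106.

[10] J. Guckenheimer and P. Holmes, *Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields*. Springer, 1983.

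[11] Z. Zhang, T. Ding, W. Huang, and Z. Dong, *Qualitative Theory of Differential Equations*. AMS, 1992.

## Appendix

The last case in the proof of Theorem III.1 needs an inequality for the relative entropy
$$U=\int_p^\rho\frac{s-p}{q_s}\,ds=p\log\frac p\rho+(1-p)\log\frac{1-p}{1-\rho}.$$

**Lemma A.1.** *For $p,\rho\in[1/2,1)$, we have $3q\,\Xi(r)\le rU$.*

*Proof.* Let $F=rU-3q\Xi$. It is analytic in $(p,\rho)$, and $F=O(r^4)$ by (4). Its partial derivatives of order at most three therefore vanish on $\rho=p$.

Suppose $\rho\ge p$, and put $f=1/q_\rho$, a convex function of $\rho$ with $f'=(2\rho-1)f^2$. Concavity gives $q\le q_\rho+r(2\rho-1)$. Hence
$$\partial_\rho^3F=3f+5rf'+r^2f''-3qf^2\ \ge\ 2rf'+r^2f''\ \ge\ 0.$$

Suppose $\rho\le p$, and differentiate in $p$ instead. We have $\partial_p^2U=1/q$ and $\partial_p^3(qL)=-q^{-2}$. Also, $F-rU+3q_\rho\,qL$ is a polynomial in $p$ of degree at most three. With $A=2p-1$ and $R=2\rho-1$, this gives
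$$4q^3\,\partial_p^4F=A+R+A^3+3A^2R-6AR^2.$$
Since $0\le R\le A<1$, each of $A$, $R$, $A^3$ and $A^2R$ is at least $AR^2$. Thus $\partial_p^4F\ge0$.

In both cases, integrating from the diagonal gives $F\ge0$. ∎

*Proof of Theorem III.1.* The point $z_{\rm int}$ is asymptotically stable, by linearization if $\beta<\beta_h$ and by Theorem IV.1 if $\beta=\beta_h$. By Proposition III.1, it suffices to exclude periodic orbits.

Suppose one bounds a compact region $\Omega$ in the $(x,v)$-plane. Then $z_{\rm int}$ lies in the interior of $\Omega$. We obtain a contradiction whenever
$$\Delta\le\phi(x)w+k(v)u\quad\text{on }\Omega,\ \text{strictly on a nonempty open subset},\tag{6}$$
with $\phi$ continuous and $k$ piecewise constant. Indeed, the Lipschitz function $B=\exp(-\int\phi\,dx-\int k\,dv)$ would give $\iint_\Omega\operatorname{div}(BX)<0$, contrary to the divergence theorem. This is Dulac's criterion.

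### Case 1: $a=0$

Here $m\le1/q$ is constant. So $\Delta\le q_\rho/q-1=-\lambda(w+u)-r^2/q$, which gives (6).

### Case 2: $a<0$

By (1), $T(\xi)\le\gamma<0$. If $\xi>0$, then (R) gives $\gamma>\ell(\xi)$, so the line $x=\xi$ is crossed only to the right. If $\xi\le0$, the same is true of the line $x=0$. Either way, $s:=x-\xi>0$ on $\Omega$. Put
$$z=\xi-\rho,\qquad \phi=\frac{1+\lambda(h-2s)}{s},$$
and note that $w=-(s+z)$ and $u=s-h$.

*Points with $\rho>\xi$.* By (3),
$$Z(\rho):=N+\lambda r(\rho-\xi)=\frac{r^2}{q}(\xi-\mu(\rho))-q_\rho(\gamma-T(\xi)),\qquad \mu:=\frac12+\frac{q\,\Xi}{r^2}.$$
By (4), $\Xi/r^2=\int_0^1(1-t)\Xi''(tr)\,dt$ is increasing. So $\mu$ is increasing, with $\mu(0+)=0$ and $\mu(p)=1/2$.

If $\mu(\rho)\ge\xi$, then $Z(\rho)\le0$. Otherwise $0<\xi<\rho<p$. Since $r^2/q_\rho$ decreases on $(0,p)$, we then have
$$Z(\rho)/q_\rho\le Z(\xi)/q_\xi=\ell(\xi)-\gamma<0.$$
In both cases $N\le-\lambda(u+w)(s+w)$, and (2) yields
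$$\Delta\le\phi w-\lambda u-\lambda w^2/s.\tag{7}$$

This settles $\xi\le0$, which is the first alternative in (P). Assume from now on that $\xi>0$. Then (7) still holds wherever $m\ge0$, because $G\ge\gamma>\ell(\xi)$ there. This includes a neighborhood of $z_{\rm int}$.

*Points with $m<0$.* Here $\rho<1/2$ and $N=z-q_\rho|m|s\le z$. Since $G_1(0)<0$,
$$|m|\le\beta(\delta_{TR1}-\delta_{PS1})<|\gamma|/\xi<|\ell(\xi)|/\xi.\tag{8}$$
If $z>0$, let $\zeta=\ell(\xi)-\ell(\rho)<|m|s$. Then $z\le q_\xi\zeta$ and $z=\rho(1-\xi)(e^\zeta-1)\le q_\rho(e^\zeta-1)$. Hence $N\le z(1-\zeta/(e^\zeta-1))\le z\zeta/2$, and so
$$z\le q_\xi|m|s,\qquad N\le|m|sz/2.\tag{9}$$

We claim that it suffices to prove
$$z\le s\quad\text{and}\quad N\le2\lambda sz\qquad\text{at all points of $\Omega$ with $z>0$.}\tag{10}$$
Indeed, (10) gives $N\le\lambda[hs+z(2s-h)]$ for $z>0$. For $-h<z\le0$, the same bound follows from $N\le z$. To see this, note that $\lambda[hs+z(2s-h)]-z$ is affine in $z$. It equals $\lambda hs>0$ at $z=0$, and $h(1-\lambda u)>0$ at $z=-h$, since $\lambda(1-p)<1$.

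By (2), the bound says that $\Delta\le\phi w-2\lambda u$ wherever $m<0$. As $m$ depends only on $v$, this and (7) give (6).

The second alternative in (P) implies (10) by (8) and (9). This proves item 2 for $a<0$. For item 1, write $p_0=p-\frac12$ and $\xi_0=\frac12-\xi$. There are three subcases.

*(i) $p\ge3/4$ and $\xi<1/4$.* The orbit meets each of the two transversal half-lines of $x=p$ once. It therefore consists of two graphs $u_-(v)<0<u_+(v)$, with $\frac{d}{dv}(u_\pm^2/2)=w_\pm$.

The set $\{m<0\}$ is an upper range of $v$, and $w$ decreases in $x$ there. So on this range, $u_+^2-u_-^2$ decreases to $0$ at the top of the orbit. It follows that $|u_-|\le u_+<1-p$.

Points of $\Omega$ with $z>0$ thus have $x>2p-1\ge1/2$, and so $s>1/4>z$. Since $N\le z$ and $\lambda\ge8/3$, (10) holds.

*(ii) Either $p\ge3/4$ and $\xi\ge1/4$, or $p<3/4$ and $\xi_0<2p_0^2$.* In both situations, $\xi\ge1/4$ and $|\ell(\xi)|\le\lambda$. In the first, $|\ell(\xi)|\le\log3<8/3$. In the second,
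$$|\ell(\xi)|\le\xi_0/q_\xi\le\tfrac{32}3p_0^2\le8p_0\le\lambda.$$
By (8), $|m|\le4\lambda$ and $q_\xi|m|\le\frac34\log3<1$. So (9) gives (10).

*(iii) $p<3/4$ and $\xi_0\ge2p_0^2$.* Since $L\ge4p_0$, we have $q|T(\xi)|\le\xi_0+4p_0^3\le2p\,\xi_0$. Thus $\beta\le\beta_h/2$ implies $|\gamma|(1-p)\le\xi_0$. We show that $N\le-|\gamma|sr$ on $\Omega$.

- If $\rho<\xi$, then (8) and (9) give $N\le|\gamma|sz/(2\xi)\le|\gamma|s(\frac12-\rho)\le-|\gamma|sr$.
- If $\xi\le\rho\le p$, then $N'=(1-2\rho)(\ell(\rho)-\gamma)$ shows that $N\le\max\{N(\xi),N(\frac12)\}$. Here $N(\xi)<0$ and $N(\frac12)=|\gamma|/4-\xi_0\le0$.
- If $\rho>p$, then $q_\rho\ell(\rho)\le\rho-\frac12$. Hence $N\le|\gamma|q_\rho-\xi_0<-|\gamma|r<-|\gamma|sr$.

By (2), $\Delta\le(1/s-|\gamma|)w-|\gamma|u$, strictly where $\rho>p$. This is (6).

### Case 3: $a>0$ and $p>3/4$

Only item 1 applies, and (1) gives $h/(1-p)\ge p(2\gamma-L)$. Since $G_0(0)<0$, we have $1<L<G_0(p)<p\gamma$. Hence $p(2\gamma-L)>p(2-p)\gamma>\frac{15}{16}\gamma$.

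The quantity $\rho(\gamma-G)$ is at most $\gamma-L$ for $G\ge L$, at most $p\gamma$ for $0\le G\le L$, and at most $\gamma/2+1/e$ for $G<0$. Each bound is at most $p(2\gamma-L)$. Therefore
$$\Delta\le\frac{h(1-\rho)}{(1-p)(\xi-x)}-1=-\frac{h\,w}{(1-p)(\xi-x)}+\Big[\frac{h(1-x)}{(1-p)(\xi-x)}-1\Big].$$
The bracket is strictly concave in $x$ and vanishes at $p$. Bounding it by its tangent at $p$ gives (6).

### Case 4: $a>0$ and $p\le3/4$

Here we use only $\beta\le\beta_h$. In place of a pointwise bound, we integrate along chords and pair points with equal flux. The pairing is in the spirit of Filippov's transformation for Liénard equations [11].

Let $B=1/(\xi-x)$. Note that $\eta\ge\xi-1>0$ and $\gamma\le T(\xi)$. By (2) and (3),
$$\operatorname{div}(BX)=-B^2N\le BrQ,\qquad Q:=B(\psi(r)-\lambda h),$$
where
$$\psi(r):=\frac{\Xi(r)}{r}-\frac{\eta r}{q}=1-\frac{q_\rho(\ell(\rho)-L)}{r}-\frac{hr}{q}.$$
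By (4), $\Xi/r=\int_0^1\Xi'(tr)\,dt$ is convex. So $\psi$ is convex, with $\psi(0)=0$ and $\psi'(0)<0$. In particular, it is positive and decreasing for $r<0$. Since $h>1-p$, we also have $\psi(1-p)=1-h/p<\lambda h$. Hence $\psi<\lambda h$ for $r>0$.

*Chords.* Put $y=x+v$, so that $\dot y=r$. The change of coordinates to $(x,y)$ preserves divergence. Along a line of constant $y$, increasing $x$ lowers $n$ and strictly raises $G$.

The curve $r=0$ is a graph over the interval $\{x:G_0(x)>L\}$. On it, $\dot G=-(m+|G_v|)u$. So $z_{\rm int}$ divides the curve into two transversal arcs, each of which the orbit meets at most once. Thus $y$ has exactly two critical points on the orbit, with values $y_0<y_1$. For $y_0<y<y_1$, the section $\Omega_y$ is a segment with $r<0$ at its left end and $r>0$ at its right end.

Let $x^0$ be the zero of $r$ on $\Omega_y$. We call $x_-<x^0<x_+$ *paired* if $\tau(x)=\int_{x^0}^xBr\,dx'$ takes the same value at both points. We will show that
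$$\psi(r_+)\le\psi(r_-)\quad\text{at paired points.}\tag{11}$$

*Why (11) suffices.* Since $B_+>B_-$ and $\psi(r_+)<\lambda h$, (11) implies $Q_+<Q_-$. Between two paired points, therefore,
$$\int BrQ\,dx=\int(Q_+-Q_-)\,d\tau<0.$$

Let $J(y)=\int_{\Omega_y}Br\,dx$. It vanishes at $y_0$ and $y_1$, and the divergence theorem gives $J'=\int_{\Omega_y}\operatorname{div}(BX)\,dx$. Split $\Omega_y$ into a segment with paired endpoints and a remainder on which $r$ has one sign. The remainder carries flux $J$. So $J'<C_1|J|$, where $C_1=\max_\Omega|Q|$.

Gronwall's inequality and $J(y_0)=0$ give $J\le0$. Then $(e^{C_1y}J)'<0$, which contradicts $J(y_1)=0$.

*Proof of (11).* There are again three subcases.

*(i) $h\ge p$.* Then $\psi(1-p)\le0$, so $\psi(r_+)\le0<\psi(r_-)$.

*(ii) $\rho_-\le1/2$.* Let $\zeta=h/q$. Since $G<\gamma\le L+\zeta$, we have $r_+<r_1:=\sigma(L+\zeta)-p$. Substitution gives
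$$\psi(r_1)=1+\zeta(p-\tfrac12)-\tfrac\zeta2\coth\tfrac\zeta2,\qquad \psi(\tfrac12-p)=1+\zeta(p-\tfrac12)-\tfrac L2\coth\tfrac L2 .$$
Now $\zeta>1/p\ge4/3>\log3\ge L$, and $t\coth t$ increases for $t>0$. Hence
$$\psi(r_+)\le\max\{0,\psi(r_1)\}\le\psi(\tfrac12-p)\le\psi(r_-).$$

*(iii) $h<p$ and $\rho_->1/2$.* From $G_0(0)<0$ and $G_1(1)<0$, we get on $[0,1]$
$$G\le G_0(x)<\frac{\gamma x}{\xi},\qquad |G_1(x)|>\frac{\gamma(1-x)}{\xi-1}.$$
Since $T(0)<0$ and $\xi<2p$,
$$\frac\gamma\xi\le\frac{T(2p)}{2p}=\frac L{2p}+\frac1{2q}\le\frac23\log3+\frac83<3.4<\log30 .$$
Here we used that $L/p$ and $1/q$ increase with $p$. Thus $\rho<30/31$ everywhere. Since $x=\rho$ at the rightmost point of the orbit, also $x<30/31$ on $\Omega$.

Between the paired points we have $G>0$, and so
$$\frac n{1-n}<\frac{G_0}{|G_1|}<j:=\frac{30(\xi-1)}{\xi}.$$
Set $\Lambda=1$ if $j\le1$, and $\Lambda=(1+j)^2/(4j)$ otherwise. As we move to the right on this segment, $n$ decreases. Hence $n(1-n)$ never exceeds $\Lambda$ times any earlier value. The same is then true of
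$$W:=(\xi-x)\frac{dG}{dx}=(\gamma-G)+\kappa\beta a\,n(1-n)(\xi-x)^2,$$
where the derivative is taken along the chord. Since $d\tau=r\,dG/W=dU/W$, equality of $\tau$ at the paired points gives
$$U_+\le\Lambda U_-.$$

Next, $\Lambda-1\le\frac92(\xi-1)$. For $j>1$, substituting $\xi-1=j/(30-j)$ turns this into
$$j(j-7)^2+12j\ge30.$$
For $j\ge5/2$ the second term suffices. For $1<j<5/2$, the two terms exceed $20$ and $12$.

Finally, $q_s\ge q$ on $[1/2,p]$, so $U_-\le r_-^2/(2q)\le\frac23|r_-|$. Combining these bounds gives $U_+-U_-\le3(\xi-1)|r_-|\le3\eta|r_-|$. Lemma A.1, divided by $r_+>0$ and by $r_-<0$, now yields
$$\psi(r_+)-\psi(r_-)\le\frac{U_+-U_-}{3q}-\frac{\eta(r_++|r_-|)}{q}\le-\frac{\eta r_+}{q}<0 .$$
This proves (11) and completes the proof. ∎
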